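# Persistent Safety in Continuing Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that is never restarted must be safe throughout its operation. Constrained reinforcement learning, however, usually bounds the risk seen from the initial state or a long-run average. We study the stronger requirement that, after every history, the probability of leaving the safe set in the next $T$ steps be at most $\delta$. These overlapping chance constraints lead to a dynamic program with $T$ continuous state variables. We show that if $\delta$ is relaxed to $(1+\epsilon)\delta$, then $O(1/\epsilon)$ variables suffice, for all $T$ and $\delta$ and with no loss of reward. This yields a polynomial-time approximation scheme for finite Markov decision processes. It also yields an algorithm that learns from one trajectory, without restarts or mixing assumptions, whose excess risk at states where safety is attainable is bounded over its infinite lifetime. Finally, we prove that the order $1/\epsilon$ of the exponent is optimal. This holds unconditionally for the memory of the controller, and under the Exponential Time Hypothesis for the running time.

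## I. Introduction

A stochastic system that runs long enough will usually fail at some point. Its safety is therefore specified over a moving window: whatever has happened so far, a failure in the next $T$ steps should be unlikely. Chance constraints of this kind underlie stochastic model predictive control [1]. Imposing them on each new plan is not enough, because the plan is revised before the window ends. They must hold for the closed loop.

Reinforcement learning (RL) treats safety through constrained Markov decision processes (MDPs). Joint chance constraints from a given initial state can be relaxed [2] or handled by state augmentation [3], [4]. Long-run average constraints can be learned on one trajectory [5], [6], and almost sure constraints can be learned with limited exposure [7]. Calvo-Fullana, Chamon, and Paternain [8] ask for an agent that learns without restarts and whose rollouts are themselves safe. They show that, under mixing conditions, gradients taken at the current state remain improvement directions for the problem posed at the initial state. They leave the safety of the rollouts open.

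A safe rollout from whichever state the system has reached is what the moving-window constraint demands, and little is known about that constraint even when the model is given. The closest work is by Bordais, Busatto-Gaston, Guha, and Raskin [9], whose global window logic can express it. They decide the existence of deterministic strategies in doubly exponential time. For randomized strategies, they show that infeasibility is semidecidable in a fragment containing our constraint, and that this fragment as a whole is undecidable. A conservative recursion for a related statewise constraint appears in [10]. The general method for conditional constraints adds promised future values to the state [11]–[13], and rounding the promises is efficient for a fixed number of constraints [14]. Here $T$ windows are open at once, so this method takes time exponential in $T$.

This work gives, to our knowledge, the first polynomial-time approximation scheme and the first efficient learning guarantee for this constraint. The main observation is that a window needs separate attention only if risk was taken when it opened. We open promises at a rate proportional to the current hazard and merge old ones at random, so that only $\lceil 4/\epsilon\rceil$ are ever outstanding (Theorem 1). We then show that the geometric rollouts used in [8] make replanning safe, which gives a learner that needs no restarts (Theorem 2). With a known safe baseline, it meets the relaxed constraint at every step (Proposition 1). Matching lower bounds follow (Theorem 3).

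Several tools are borrowed. Promised values and their rounding come from [11]–[14], and the merging of neighboring entries resembles quantile summaries [15]. The learner uses the optimism of R-max [16] and the discounted regret of [17]. The running-time lower bound uses the algebraic protocol of [18] and the code-based commitment test of [19], in the spirit of [20].

## II. Problem Formulation

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $P(s'\mid s,a)$, rewards $r(s,a)\in[0,1]$, and safe set $\mathcal S_{\rm safe}\subseteq\mathcal S$. A policy $\pi$ draws $a_t$ from a distribution that may depend on the whole history $h_t=(s_0,a_0,\dots,s_t)$. Fix a window length $T\ge2$ and a risk level $\delta\in(0,1)$. The *risk curve* at time $t$ is

$$F_t(j)=\mathbb P\big(s_{t+i}\notin\mathcal S_{\rm safe}\text{ for some }1\le i\le j\mid h_t\big),\qquad F_t(0)=0 .$$

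**Definition 1.** The *persistent risk* $\mathrm{Risk}_s(\pi)$ is the supremum of $F_t(T)$ over all $t\ge0$ and all histories of positive probability that start at $s$ and end in $\mathcal S_{\rm safe}$. A state $s$ is *viable* if $\mathrm{Risk}_s(\pi)\le\delta$ for some $\pi$.

The condition at $t=0$ is the safety up to time $T$ of [8, Proposition 1]. Definition 1 requires it again at every later time at which the system is safe. For a discount factor $\gamma\in(0,1)$, the problem is

$$V^\star(s)=\sup_\pi\ \mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\ \Big|\ s_0=s\Big]\quad\text{subject to}\quad \mathrm{Risk}_s(\pi)\le\delta. \tag{1}$$

We set $V^\star(s)=0$ when $s$ is not viable.

To see why all times matter, take one safe state and two actions. Working pays $1$ and fails with probability $\delta$, while resting pays nothing and never fails. A constraint at time zero allows the agent to work at every step after time $T$. Replanning at each step does no better, since "work now and rest for $T-1$ steps" is always feasible. In both cases the actual risk over a window reaches $1-(1-\delta)^T$.

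A *controller* keeps a memory variable. It draws its action given the state and the memory, and updates the memory, possibly at random, after seeing the transition. Our risk bounds for controllers hold conditionally on the memory as well as the history, and hence also in the sense of Definition 1. In computational statements all data are rational, and $n$ is the input length with $T$ written in unary.

## III. Constrained Planning for Persistent Safety

We first solve (1) for a known model. The benchmark includes all randomized policies with unbounded memory.

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\iota\in(0,1]$, and $K=\lceil4/\epsilon\rceil$. There is an algorithm that computes a set $\mathcal S^\circ\subseteq\mathcal S$ and a controller with at most $(7T^2/\epsilon)^K$ memory values such that:*

1. *every viable state belongs to $\mathcal S^\circ$;*
2. *from every $s\in\mathcal S^\circ$, the controller has persistent risk at most $(1+\epsilon)\delta$ and value at least $V^\star(s)-\iota$.*

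*Its running time is polynomial in $n$, $1/(1-\gamma)$, $\log(1/\iota)$, and $(T/\epsilon)^{1/\epsilon}$.*

The window is not shortened, and the error in the risk is relative, so the exponent does not grow as $\delta\to0$. The loss $\iota$ comes only from stopping value iteration. The controller stores $O(\epsilon^{-1}\log(T/\epsilon))$ bits, however large the MDP is.

*Proof.* Put

$$\bar\delta=(1+\epsilon)\delta,\qquad \theta=\epsilon\delta/3,\qquad \xi=\theta/T .$$

The memory will be an upper bound on the risk curve, of the following form. Take a set of *deadlines* $D\subseteq\{1,\dots,T-1\}$ with $|D|\le K$. For each $d\in D$, take a level $b_d\in[0,\bar\delta]$ that is a multiple of $\xi$. The *cover* of $j\ge1$ is the least $d\in D$ with $d\ge j$. The associated *staircase* $q:\{0,\dots,T\}\to[0,\bar\delta]$ has $q(0)=0$, has $q(j)=b_d$ if $j$ has cover $d$, and has $q(j)=\bar\delta$ if $j$ has no cover.

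Let $\mathcal Q$ be the set of staircases. There are at most $(T-1)(6T/\epsilon+1)$ pairs $(d,b_d)$, so $|\mathcal Q|\le(7T^2/\epsilon)^K$.

Write $\chi_t=\mathbb 1(s_t\in\mathcal S_{\rm safe})$, and let $\eta_t=F_t(1)$ be the current hazard. The risk curves satisfy

$$F_t(j)=\eta_t+\mathbb E\big[\chi_{t+1}F_{t+1}(j-1)\mid h_t\big]. \tag{2}$$

The next lemma shows that staircases can satisfy (2) as an inequality.

**Lemma 1.** *Let $\mathrm{Risk}_{s_0}(\pi)\le\delta$. Using extra randomness that does not affect the actions, one can generate $q_t\in\mathcal Q$ online so that, whenever $s_t$ is safe,*

$$\eta_t+\mathbb E\big[\chi_{t+1}\,q_{t+1}(j-1)\mid\mathcal G_t\big]\le q_t(j),\qquad j=1,\dots,T. \tag{3}$$

*Here $\mathcal G_t$ is generated by $h_t$ and the extra randomness used to form $q_0,\dots,q_t$.*

*Proof.* When $s_t$ is safe, define the inflated curve

$$W_t(j)=(1+\epsilon/3)F_t(j)+j\xi .$$

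It is strictly increasing in $j$, and $W_t(T)\le\bar\delta-\theta\le5\delta/3$. By (2), for $1\le d\le T$,

$$\eta_t+\mathbb E\big[\chi_{t+1}\big(W_{t+1}(d-1)+\xi\big)\mid\mathcal G_t\big]\le W_t(d)-\frac{\epsilon\eta_t}{3}. \tag{4}$$

The staircase $q_t$ has a deadline set $D_t$, defined below. Its level at $d\in D_t$ is $W_t(d)$ rounded up to a multiple of $\xi$. This level is admissible, since $W_t(d)+\xi\le W_t(T)\le\bar\delta$.

Set $D_0=\emptyset$, and set $D_{t+1}=\emptyset$ if $s_t$ or $s_{t+1}$ is unsafe. At each safe time, toss a coin with success probability

$$\kappa_t=\frac{\eta_t}{\eta_t+\theta},$$

independently of $(a_t,s_{t+1})$ given $\mathcal G_t$. If both $s_t$ and $s_{t+1}$ are safe, form $D_{t+1}$ in three stages.

1. *Shift.* Subtract one from each element of $D_t$, and discard $0$.
2. *Open.* If the coin succeeded, insert $T-1$.
3. *Merge.* If there are now $K+1$ deadlines $d_1<\dots<d_{K+1}$, let $g_i=W_{t+1}(d_{i+1})-W_{t+1}(d_i)>0$ for $i\le K$. Delete one of $d_1,\dots,d_K$, choosing $d_i$ with probability proportional to $1/g_i$.

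Deleting $d_i$ raises the unrounded level by $g_i$ at the points that $d_i$ covered, and changes nothing elsewhere. So the expected increase caused by a merge, at any fixed point, is at most

$$\Big(\sum_{i=1}^K\frac1{g_i}\Big)^{-1}\le\frac1{K^2}\sum_{i=1}^Kg_i\le\frac{5\delta}{3K^2}, \tag{5}$$

where the first inequality is Cauchy–Schwarz.

We now check (3). For $j=1$ it reads $\eta_t\le q_t(1)$, which holds because $\eta_t\le W_t(d)$ for all $d\ge1$ and $\eta_t\le\bar\delta$.

Suppose that $j\ge2$ has cover $d$ in $D_t$. Then $d-1$ covers $j-1$ before the merge. A merge has probability at most $\kappa_t\le\eta_t/\theta$. By (4) and (5), the left side of (3) is at most

$$W_t(d)-\frac{\epsilon\eta_t}{3}+\frac{\eta_t}{\theta}\cdot\frac{5\delta}{3K^2}\le W_t(d)-\frac{\epsilon\eta_t}3+\frac{5\epsilon\eta_t}{16}\le q_t(j).$$

Suppose finally that $j\ge2$ has no cover in $D_t$. If the coin succeeds, the cover of $j-1$ is the new deadline $T-1$, which the merge does not delete. Conditionally on success, (4) bounds the left side of (3) by $W_t(T)\le\bar\delta-\theta$. Conditionally on failure, it is at most $\eta_t+\bar\delta$. The average is at most

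$$\bar\delta-\kappa_t\theta+(1-\kappa_t)\eta_t=\bar\delta=q_t(j).\qquad\square$$

We return to the theorem. Call a pair $(s,q)\in\mathcal S\times\mathcal Q$ a *node*. A *move* at $(s,q)$ is a distribution $x(a,s',q')$, with action marginal $x(a)$, that satisfies

$$\sum_{q'}x(a,s',q')=x(a)P(s'\mid s,a)\quad\text{for all }a,s'$$

and, if $s$ is safe,

$$\sum_{a,s',q'}x(a,s',q')\Big[\mathbb 1(s'\notin\mathcal S_{\rm safe})+\mathbb 1(s'\in\mathcal S_{\rm safe})\,q'(j-1)\Big]\le q(j),\quad j=1,\dots,T. \tag{6}$$

These conditions are linear in $x$. To execute a move, draw $a$ from $x(a)$, observe $s'$, and draw $q'$ from $x(\cdot\mid a,s')$.

A set of nodes is *closed* if each of its nodes has a move whose successors all lie in the set. Start with all nodes, and repeatedly delete any node with no move into the remaining set. This finds the largest closed set $\mathcal Z$ using at most $(|\mathcal S||\mathcal Q|)^2$ linear programs. Let $\mathcal S^\circ$ be the projection of $\mathcal Z$ on $\mathcal S$.

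On $\mathcal Z$, consider the operator

$$(\mathcal Bv)(s,q)=\max_x\sum_{a,s',q'}x(a,s',q')\big[r(s,a)+\gamma v(s',q')\big],$$

where $x$ ranges over the moves into $\mathcal Z$. It is a $\gamma$-contraction, and we call its fixed point $v^\star$. Value iteration, with iterates rounded to polynomially many bits, finds $v$ with $\|v-v^\star\|_\infty\le\iota(1-\gamma)/4$ within the stated time. The controller starts at a node over $s$ that maximizes $v$, and always executes a move that is greedy for $v$. Each of these two choices loses at most $\iota/2$, so its value is at least $\max_qv^\star(s,q)-\iota$.

Induction on $j$ using (6) shows that, from a safe node $(s,q)$, the controller fails within $j$ steps with probability at most $q(j)$. Its persistent risk is therefore at most $\bar\delta$.

Now let $\pi$ be feasible for (1), and apply Lemma 1. By (3), the conditional law of $(a_t,s_{t+1},q_{t+1})$ given $\mathcal G_t$ is a move at $(s_t,q_t)$. Hence the nodes reached with positive probability form a closed set, which must lie in $\mathcal Z$. In particular $s\in\mathcal S^\circ$. Moreover,

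$$v^\star(s_t,q_t)\ge\mathbb E\big[r(s_t,a_t)+\gamma v^\star(s_{t+1},q_{t+1})\mid\mathcal G_t\big].$$

Iterating shows that $v^\star(s,q_0)$ is at least the value of $\pi$. Taking the supremum over $\pi$ completes the proof. $\blacksquare$

## IV. Learning Without Restarts

Now let $P$ be unknown, with $r$ and $\mathcal S_{\rm safe}$ known. Fix $\epsilon\in(0,1]$, $\delta\le1/2$, and a confidence parameter $\beta\in(0,\epsilon]$. Put

$$\alpha=\frac\epsilon{10},\qquad \lambda=\frac{\alpha^2}2\min\Big\{\frac\delta T,\,1-\gamma\Big\}.$$

Let $m$ be the least positive integer with

$$2\lambda m\ge2+|\mathcal S|\log(m+1)+\log(2|\mathcal S||\mathcal A|/\beta). \tag{7}$$

A state-action pair is *known* once it has been tried $m$ times. The agent keeps a model $\widehat M$ with one extra state $\top$, which is safe, absorbing, and pays reward $1$. Unknown pairs lead to $\top$. At a known pair, the model kernel $\widehat P$ puts weight $1-1/m$ on the empirical law of the first $m$ successors. It puts weight $1/m$ on the uniform law over all successors of that pair seen so far.

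A step is a *surprise* if its pair was unknown or its successor had never followed that pair before. The model changes only after a surprise, and the number of surprises is at most

$$N_0=|\mathcal S||\mathcal A|(m+|\mathcal S|)=\widetilde O\Big(\frac{|\mathcal S|^2|\mathcal A|}{\epsilon^2}\max\Big\{\frac T\delta,\frac1{1-\gamma}\Big\}\Big).$$

The *plan* is the output of Theorem 1 for $\widehat M$, with $(1+\alpha)^2\delta$ in place of $\delta$, with $\alpha$ in place of $\epsilon$, and with $\iota=1$.

> **Algorithm 1: Persistently safe continuing task learning**
>
> For $t=0,1,\dots$:
>
> 1. Toss a fresh coin with success probability $1-\gamma$.
> 2. Begin a new *rollout* if $t=0$, if the coin succeeds, or if the previous step was a surprise or was uncertified. To do so, update the plan and stop the old controller. Start the plan's controller at $s_t$ if $s_t\in\mathcal S^\circ$.
> 3. If a controller is running, draw $a_t$ from it and call the step *certified*. Otherwise take any action.
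> 4. Observe $s_{t+1}$ and update $\widehat M$. If the step was certified and was not a surprise, update the controller's memory.

A new rollout changes only the controller, and the physical state is never reset. Let $\mathcal F_t$ contain everything that happens before $a_t$ is drawn. Let $\rho_t$ be the probability, given $\mathcal F_t$, of an unsafe state among $s_{t+1},\dots,s_{t+T}$. This is the true risk of the learner, including its future exploration and replanning.

**Theorem 2.** *Suppose that $1-\gamma\le\epsilon/(10T)$. In every finite MDP, Algorithm 1 has the following properties.*

1. *With probability at least $1-\beta$, every step taken at a viable state is certified, and*
$$\sum_{t\ge0:\ t\text{ certified},\ s_t\text{ safe}}\big[\rho_t-(1+\epsilon)\delta\big]_+\le2T\big(N_0+\log(2T/\beta)\big). \tag{8}$$
2. *A certified step is followed by an uncertified one at most $N_0$ times.*
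3. *For every $\tau\ge1$,*
$$\sum_{t=1}^\tau\mathbb E\big[(1-\gamma)V^\star(s_t)-r(s_t,a_t)\big]\le\epsilon\tau+\frac{N_0+1}{1-\gamma}. \tag{9}$$

*It calls the planner of Theorem 1 at most $N_0+1$ times.*

The sum in (8) covers the whole lifetime, and cautious periods cannot cancel risky ones. Some excess risk is unavoidable without prior knowledge, since the first action tried may be fatal. The discount factor need only be matched to the known window $T$, whereas in [8] it is matched to a mixing time.

If the MDP is ergodic, as in [8], and one state is viable, then all states are viable. Indeed, a feasible policy reaches every state and its continuations remain feasible. In that case (8) covers every step taken in the safe set. As for reward, suppose that from each state some feasible policy earns at least $g\tau-H$ in expectation over its first $\tau$ steps, for all $\tau$. Summation by parts gives $(1-\gamma)V^\star\ge g-(1-\gamma)H$. Then (9) gives a long-run expected average reward of at least $g-\epsilon-(1-\gamma)H$.

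*Proof.* We use a standard comparison in Hellinger distance, which suits small probabilities.

**Lemma 2.** *Suppose that two MDPs differ only in their kernels, and that $\sum_{s'}\sqrt{P(s'\mid s,a)P'(s'\mid s,a)}\ge1-\lambda$ for all $(s,a)$. Run the same policy in both from the same state. The probabilities $p,p'$ of any event determined by $T$ transitions satisfy $|\sqrt p-\sqrt{p'}|\le\alpha\sqrt\delta$. The discounted values differ by at most $\alpha/(1-\gamma)$.*

*Proof.* Let $\mu,\mu'$ be the laws of the paths with $t$ transitions. Summing out one transition at a time gives $\sum\sqrt{\mu\mu'}\ge(1-\lambda)^t$. Hence $\|\sqrt\mu-\sqrt{\mu'}\|_2\le\sqrt{2t\lambda}$. Restricting to the event and using the triangle inequality gives the first claim. The same norm bounds the total variation distance. By Jensen's inequality, the values therefore differ by at most

$$\sum_t\gamma^t\sqrt{2t\lambda}\le\frac1{1-\gamma}\sqrt{\frac{2\lambda}{1-\gamma}}\le\frac\alpha{1-\gamma}.\qquad\square$$

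*Accuracy.* Generate the successors of each pair in advance as an i.i.d. sequence. The empirical law $\hat p$ of $m$ samples from $p$ satisfies

$$\mathbb P\big(\mathrm{KL}(\hat p\|p)>x\big)\le(m+1)^{|\mathcal S|}e^{-mx}$$

by [21, Theorem 11.2.1]. Also, $\sum\sqrt{\hat pp}\ge1-\mathrm{KL}(\hat p\|p)/2$ by Jensen's inequality. Mixing in the uniform law lowers this sum by at most $1/m$.

Call the model *accurate* if $\sum_{s'}\sqrt{\widehat PP}\ge1-\lambda$ at every known pair. By (7) and a union bound, it is accurate at all times with probability at least $1-\beta/2$.

Fix an accurate model. Let $M'$ have the true kernel at known pairs and lead to $\top$ at the others. Lemma 2 applies to $\widehat M$ and $M'$. When running a model controller in $M'$, we extend it arbitrarily after a transition that is impossible in $\widehat M$.

*Optimism.* Let $\pi$ be feasible for (1) from $s$. Diverting paths to $\top$ cannot raise the risk or lower the reward. Thus $\pi$ is feasible in $M'$ and has at least its true value there.

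Every history that is possible in $\widehat M$ is possible in $M'$. Applying Lemma 2 after each such history shows that $\pi$ has persistent risk at most $(1+\alpha)^2\delta$ in $\widehat M$. Hence $s\in\mathcal S^\circ$, so steps at viable states are certified.

By Theorem 1 and two uses of Lemma 2, the plan's controller has value in $M'$ at least

$$V^\star(s)-1-\frac{2\alpha}{1-\gamma}\ge V^\star(s)-\frac{3\alpha}{1-\gamma}. \tag{10}$$

*Safety.* Run the plan in $\widehat M$, restarting its controller whenever the coin succeeds. This is always possible, because the state stays in $\mathcal S^\circ$. The same observation shows that the actual learner can lose certification only after a surprise, which proves item 2.

Let $\bar\rho$ be the largest probability that this model process fails within $T$ steps, over all safe starting nodes in $\mathcal Z$. A failure in the window no later than the first restart has probability at most $(1+\alpha)^3\delta$. A restart falls inside the window with probability at most $T(1-\gamma)\le\alpha$. Therefore $\bar\rho\le(1+\alpha)^3\delta+\alpha\bar\rho$, which gives

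$$\sqrt{\bar\rho}\le\frac{1+\alpha}{1-\alpha}\sqrt\delta .$$

By Lemma 2, the same process in $M'$ has risk at most

$$\Big(\frac{1+\alpha}{1-\alpha}+\alpha\Big)^2\delta\le(1+\epsilon/3)^2\delta .$$

Paths without a surprise have the same probability in that process as under the learner. Let $\sigma_t$ be the probability, given $\mathcal F_t$, of a surprise among steps $t,\dots,t+T-1$. At every certified safe time with an accurate model, we obtain

$$\rho_t\le(1+\epsilon/3)^2\delta+\sigma_t\le(1+\epsilon)\delta+\sigma_t. \tag{11}$$

It remains to sum the $\sigma_t$. Let $Y_t$ be the indicator of that surprise event, and restrict $t$ to one residue class modulo $T$. The windows are then disjoint, so $\sum Y_t\le N_0$. Since $\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\sigma_t/2}$, the partial products of $e^{\sigma_t/2-Y_t}$ form a nonnegative supermartingale. By the maximal inequality,

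$$\sum\sigma_t\le2\big(N_0+\log(2T/\beta)\big)$$

except with probability $\beta/(2T)$. Summing over the $T$ classes proves item 1.

*Reward.* The discounted value of a controller equals the expected reward it collects before the next success of the coin. A certified rollout agrees with this experiment in $M'$ up to its first surprise. The expected reward remaining after that point is at most $1/(1-\gamma)$.

By (10), a rollout that begins at time $t$ therefore has conditional expected reward at least

$$V^\star(s_t)-\frac{3\alpha+\mathbb 1(\widehat M\text{ is inaccurate})+\mathbb P(\text{the rollout has a surprise}\mid\mathcal F_t)}{1-\gamma}.$$

This bound is trivial if $s_t$ is not viable or the model is inaccurate.

Sum it over the rollouts begun by a successful coin at times $1,\dots,\tau$. The coin at time $t$ is independent of $s_t$ and of the current model. These rollouts are disjoint, and at most $N_0$ of them contain a surprise. They extend beyond time $\tau$ by at most $1/(1-\gamma)$ steps in expectation. Hence

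$$\sum_{t=1}^\tau\mathbb E\,r(s_t,a_t)+\frac1{1-\gamma}\ge\sum_{t=1}^\tau\mathbb E\big[(1-\gamma)V^\star(s_t)\big]-\Big(3\alpha+\frac\beta2\Big)\tau-\frac{N_0}{1-\gamma}.$$

Since $3\alpha+\beta/2\le\epsilon$, this proves item 3. $\blacksquare$

When a safe baseline is available, the excess risk can be removed entirely.

**Proposition 1.** *In the setting of Theorem 2, suppose that the MDP is communicating. Suppose also that the agent knows a stationary policy with persistent risk at most $\delta$ from every state. Then Algorithm 1 can be preceded by an almost surely finite warm-up so that, with probability at least $1-\beta$, we have $\rho_t\le(1+\epsilon)\delta$ at every safe time, including during the warm-up. Bound (9) holds with time counted from the end of the warm-up.*

*Proof.* Put $\nu=\alpha\delta/T$. Follow the baseline, but replace its action by a uniform one with probability $\nu$. Once all pairs are known, switch to Algorithm 1 with probability $\nu$ at each step, keeping the data. The warm-up chain is irreducible and tries every action, so the switch occurs almost surely.

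During the warm-up, a departure from the baseline within the next $T$ steps has probability at most $2T\nu$. Hence $\rho_t\le(1+2\alpha)\delta$.

After the switch all pairs are known, and all states are viable by assumption. Suppose that the model is accurate. If the unseen successors of a pair have total probability $u$, then Cauchy–Schwarz gives $1-\lambda\le\sqrt{1-u}$, so $u\le2\lambda$. Thus $\sigma_t\le2T\lambda\le\alpha^2\delta$, and the first inequality in (11) gives $\rho_t\le(1+\epsilon)\delta$. The reward argument is unchanged. $\blacksquare$

## V. Lower Bounds

The exponent in Theorem 1 grows as $1/\epsilon$, and we now show that it must. We use the Exponential Time Hypothesis (ETH) in its sparse form, which is equivalent to the usual one by [22]. It states that, for some $c_0>0$, satisfiability of 3-CNF formulas with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{c_0N})$.

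**Theorem 3.**

1. *For every $\epsilon\in(0,1/32]$, there are arbitrarily large $T$ and instances with $O(T^2)$ states and a viable initial state, in which every controller with persistent risk at most $(1+\epsilon)\delta$ has at least $\frac12(\epsilon T)^{1/(128\epsilon)}$ memory values.*
2. *Under ETH, there are $c,\epsilon_0>0$ with the following property. For no fixed $\epsilon\in(0,\epsilon_0)$ can an algorithm running in time $O(n^{c/\epsilon})$ distinguish instances with a viable initial state from instances in which every policy has persistent risk above $(1+\epsilon)\delta$.*

Together with Theorem 1, this determines the complexity of approximate feasibility under ETH to be $n^{\Theta(1/\epsilon)}$. It also shows that $\Theta(\epsilon^{-1}\log T)$ bits of memory are necessary and sufficient for large $T$. The reason is that the times at which risks are taken act as a record, which the agent must reproduce one window later.

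*Proof.* Both parts use the same construction. Given integers $L\ge1$ and $B\ge4$, put

$$p=\frac1{4L},\qquad \delta=1-(1-p)^{2L}\le\frac12 .$$

A *pass* consists of $L$ blocks of $2B+1$ steps. The first step of a block selects a value $v\in\{0,\dots,B-1\}$, which the state retains only until the block ends. Number the remaining steps $0,\dots,2B-1$. Steps $v$ and $2B-1-v$ are *hazardous*: each leads to an absorbing unsafe state with probability $p$.

The MDP keeps a clock and runs two passes, the second beginning exactly $T$ steps after the first. Any steps between the passes are not hazardous. After the second pass, the MDP enters a safe absorbing state. Some choices may be declared *illegal*. These lead to a safe state from which failure at the next step is certain.

Let $v_i$ and $v_i'$ be the values selected in block $i$ of the two passes, and let $\Delta=|\{i:v_i\ne v'_i\}|$. Write $\widetilde{\mathbb P}$ for the law obtained by running the same policy with every hazardous step forced to succeed.

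**Lemma 3.** *A legal policy that always has $\Delta=0$ has persistent risk at most $\delta$. Conversely, a policy with persistent risk at most $(1+\epsilon)\delta$, where $\epsilon<1$, is $\widetilde{\mathbb P}$-almost surely legal and satisfies $\widetilde{\mathbb E}\Delta\le8L^2\epsilon$.*

*Proof.* For a legal policy, the conditional probability of surviving a window is the conditional $\widetilde{\mathbb P}$-expectation of $(1-p)^Z$. Here $Z$ counts the hazardous steps in the window. If $\Delta=0$, the hazardous steps form $2L$ pairs at distance exactly $T$. Hence $Z\le2L$, which proves the first claim.

For the converse, every history of positive $\widetilde{\mathbb P}$-probability has positive true probability. An illegal choice leads to risk $1>(1+\epsilon)\delta$, so none is made.

Let $t_\ell$ and $t'_\ell$ be the times of the $\ell$-th hazardous step in the two passes. The window of steps $t_\ell,\dots,t_\ell+T-1$ contains hazards $\ell,\dots,2L$ of the first pass and hazards $1,\dots,\ell-1$ of the second. It contains one more exactly when $t'_\ell<t_\ell+T$. Thus

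$$F_{t_\ell}(T)=\delta+(1-\delta)\,p\ \widetilde{\mathbb P}\big(t'_\ell<t_\ell+T\mid h_{t_\ell}\big).$$

It follows that the last probability is at most $\epsilon/p=4L\epsilon$. If $v'_i\ne v_i$, then one of the two hazards of block $i$ comes early. Summing over the $2L$ hazards proves the claim. $\square$

*Memory.* Take $L=\lfloor1/(32\epsilon)\rfloor$ and $T=L(2B+1)$. The environment draws the $v_i$ independently and uniformly, and the agent chooses the $v'_i$. Repeating the values is feasible by Lemma 3.

A controller with persistent risk at most $(1+\epsilon)\delta$ has $\widetilde{\mathbb E}\Delta\le L/4$. Therefore $\widetilde{\mathbb P}(\Delta\le L/2)\ge1/2$.

Its second pass depends on the first only through its memory between the passes. For any fixed $v'$, the fraction of vectors $v$ that agree with it in at least $L/2$ places is at most $2^LB^{-L/2}$. Summing over the $M$ memory values gives $1/2\le M2^LB^{-L/2}$, that is,

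$$M\ge\tfrac12(B/4)^{L/2}.$$

Item 1 follows from $B/4\ge\max\{1,\epsilon T\}$ and $L\ge1/(64\epsilon)$.

*Running time.* Take $k=\lfloor1/(4000\epsilon)\rfloor\ge1$ and $L=8k$. Fix a linear map $C:\mathbb F_2^k\to\mathbb F_2^L$ that sends every nonzero vector to a word of weight greater than $2k$. Such a map exists, because by Hoeffding's inequality a random one fails with probability at most $2^ke^{-k}<1$.

Pad the given formula to $N=R^2$ variables and $N$ clauses, with $k$ dividing $R$. For fixed $k$, this changes $N$ by a factor $1+o(1)$. Put $b=N/k$ and $B=2^b$, and identify the block values with $\mathbb F_2^b$. Write assignments as matrices $X\in\mathbb F_2^{b\times k}$, and index the clauses by $(i,j)\in\{1,\dots,R\}^2$.

Choose a field $\mathbb F$ of characteristic two with $6R\le|\mathbb F|<12R$, and distinct points $z_1,\dots,z_R\in\mathbb F$. For $l=1,2,3$, let $f_{j,l}(X;\cdot)$ be the polynomial of degree less than $R$ whose value at $z_i$ is $1$ if the $l$-th literal of clause $(i,j)$ is false, and $0$ otherwise. For $\omega\in\mathbb F^R$, define

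$$\Phi_X(z)=\sum_{j=1}^R\omega_j\prod_{l=1}^3f_{j,l}(X;z).$$

If $X$ satisfies the formula, then $\Phi_X$ vanishes at every $z_i$.

For fixed $z$, each binary coordinate of each $f_{j,l}(X;z)$ is an affine function of $X$ over $\mathbb F_2$. Any such function can be computed from $k$ row combinations $u^\top X$, one for each column of $X$. Hence there are vectors $u_1,\dots,u_J\in\mathbb F_2^b$, depending only on $z$ and the formula, and an efficiently computable function $G_{\omega,z}$, such that

$$\Phi_X(z)=G_{\omega,z}(u_1^\top X,\dots,u_J^\top X),\qquad J=3Rk\log_2|\mathbb F|=o(N).$$

The agent now selects the values in both passes. Set $T=L(2B+1)+4$, and insert the following four steps between the passes. Their outcomes are kept in the state.

1. The environment draws $\omega$ uniformly.
2. The agent names a polynomial $\Phi$ of degree less than $3R$ that vanishes at every $z_i$.
3. The environment draws $z\in\mathbb F$ and $u_0\in\mathbb F_2^b$ independently and uniformly.
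4. The agent names $y_0,\dots,y_J\in\mathbb F_2^k$. This is legal exactly when $\Phi(z)=G_{\omega,z}(y_1,\dots,y_J)$.

In the second pass, $v'_i$ is legal exactly when $u_j^\top v'_i=C(y_j)_i$ for all $j=0,\dots,J$. Let $V$ be the matrix with columns $v_1,\dots,v_L$.

Suppose that $X$ satisfies the formula. The agent forms $V$ by applying $C$ to each row of $X$. It names $\Phi=\Phi_X$ and $y_j=u_j^\top X$, and repeats $V$ in the second pass. This is legal, so the initial state is viable by Lemma 3.

Suppose instead that the formula is unsatisfiable, and consider any legal policy. We claim that

$$\widetilde{\mathbb P}(\Delta\ge k/3\mid V)\ge1/2. \tag{12}$$

Let $e(u)$ be the Hamming distance from $u^\top V$ to the image of $C$. Legality implies that $u_j^\top V$ is within distance $\Delta$ of $C(y_j)$ for every $j$. In particular, $\Delta\ge e(u_0)$.

If $e(u^*)\ge2k/3$ for some $u^*$, then $e(u)+e(u+u^*)\ge2k/3$ for every $u$. So $e(u_0)\ge k/3$ with probability at least $1/2$, and (12) follows.

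Otherwise every $u^\top V$ has a unique nearest codeword $C(y(u))$, at distance less than $2k/3$. The codeword $C(y(u)+y(u')+y(u+u'))$ has weight less than $2k$, so its argument is zero. Hence $y$ is linear, and $y(u)=u^\top X$ for a matrix $X$ determined by $V$.

If $\Delta<k/3$, then $C(y_j)$ and $C(u_j^\top X)$ are at distance less than $k$. This forces $y_j=u_j^\top X$ for all $j$, and legality then gives $\Phi(z)=\Phi_X(z)$.

However, $X$ falsifies some clause $(i,j)$, so $\Phi_X(z_i)$ is uniform in $\mathbb F$. Thus $\Phi\ne\Phi_X$ except with probability $1/|\mathbb F|$. Two distinct polynomials of degree less than $3R$ agree at no more than $3R-1$ points. So $\Phi(z)=\Phi_X(z)$ has probability at most $3R/|\mathbb F|\le1/2$, which proves (12).

By (12), $\widetilde{\mathbb E}\Delta\ge k/6$. On the other hand, $8L^2\epsilon=512k^2\epsilon<k/6$. By Lemma 3, no policy has persistent risk at most $(1+\epsilon)\delta$.

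Finally, a state consists of the clock, one block value, and the outcomes of the four intermediate steps. For fixed $k$, there are $2^{3b+o(N)}$ states and $2^{b+o(N)}$ actions. For large $N$, the instance therefore has length $n\le2^{8N/k}$ and can be written in time $O(2^{8N/k})$.

Since $k\epsilon\ge1/8000$, an $O(n^{c/\epsilon})$ algorithm would decide satisfiability in time $O(2^{8N/k}+2^{64000cN})$. This contradicts ETH when $c=c_0/64000$ and $\epsilon$ is small enough that $8/k\le c_0$. $\blacksquare$

## VI. Conclusions

In a continuing task, a safety guarantee has to be renewed after every history. We have shown that, up to a factor $1+\epsilon$ in the risk, $O(1/\epsilon)$ outstanding promises enforce all the resulting constraints without loss of reward. This gives a polynomial-time planner whose exponent is of optimal order under ETH. It also gives a learner that addresses both hurdles of [8] for finite MDPs: it needs no restarts, and its lifetime excess risk is bounded, or zero with high probability when the MDP is communicating and a safe baseline is known.

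The guarantees concern tabular models and controllers with memory, so they do not establish convergence of the parametrized primal-dual method of [8]. We also do not claim that the sample bound $N_0$ is optimal. Lemma 1 uses neither finiteness nor the Markov property, which makes function approximation a natural next step.
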